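\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\title{The Marriage Problem and the Last Bachelor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the marriage problem $N$ women and $N+m$ men ($m$ fixed) are paired at the lowest total cost, with a penalty for everyone who stays single. We take independent pair costs, whose density at small $\ell$ is proportional to $\ell^r(1+O(\ell))$ with $r>-1/2$, and let $N\to\infty$.

For equal groups it is proved that bachelors survive until the penalty exceeds the typical pair cost by a factor of order $(\ln N)^{1/(r+1)}$. The replica symmetric equation locates this threshold to within its fluctuations. At the threshold the number of bachelors has a limit law that does not depend on $r$ and is given by Bessel functions.

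With one surplus man and all women married, we ask whether the bachelor is the man whose best option is the worst. The probability tends to $1$ for $r<0$, to $4\pi/\sqrt{27}-2$ for $r=0$, and to $0$ for $r>0$. For $r>0$ we also prove a lower bound, sharp in the exponent, on the number of men that any test of individual costs must select in order to catch the bachelor.
\end{abstract}
\maketitle

\section{Introduction}

In the marriage problem every possible couple has a random cost, which combines the wishes of the two partners, and society chooses the cheapest arrangement. The same model describes workers and jobs, or tenants and houses. When a person may stay single at a fixed penalty, two questions arise. How large must the penalty be before everybody marries? And who is left over?

Nieuwenhuizen~\cite{N} included bachelors in the replica theory of Orland~\cite{O} and of M\'ezard and Parisi~\cite{MP}. If the density of pair costs behaves as $\ell^r$, a typical couple costs about $N^{-1/(r+1)}$. He computed the fraction of bachelors for penalties of this order, and argued that in equal groups penalties of larger order leave none. He also concluded that staying single is partly a matter of individual qualities and partly one of society as a whole. Our aim is to find out how far these conclusions extend when bachelors are counted one by one.

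Much of the replica theory has since been proved. Aldous~\cite{A} obtained the ground state energy for $r=0$. W\"astlund~\cite{W} treated $r\ge0$ and Larsson~\cite{L} treated $-1<r<0$, both by way of a penalty for single vertices. In their arguments the rescaled penalty is fixed while $N\to\infty$, so the number of bachelors is determined up to $o(N)$. Salez~\cite{S} showed that the equation without bachelors has a unique solution for $r>0$. For exponential costs the Coppersmith--Sorkin formula, proved in~\cite{LW,NPS}, gives the mean of the penalty at which the last bachelor marries. We are not aware of an earlier limit law for this penalty, or of earlier results on whether the bachelor can be recognized from his own costs.

We show that bachelors persist far beyond the scale $N^{-1/(r+1)}$, and we find the law by which they disappear. We then show that the balance between individual and society changes at $r=0$. For $-1/2<r<0$ the bachelor is simply the man with the worst prospects. For $r>0$ his own costs do not suffice to identify him. When a pair cost is the sum of two uniform wishes ($r=1$), there are $\exp[(1+o(1))\sqrt{2\ln N\ln\ln N}]$ men whose best option is worse than his, and all of them marry.

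The proofs start from an exact density for the dual variables, written as a sum over trees. Such a density, together with the matrix-tree theorem and its exact normalization, was used by Mordant~\cite{M} to prove a central limit theorem for uniform costs. His analysis rests on an exactly solvable law that is special to $r=0$. Here we derive the replica symmetric equation from the tree sum, and then compare trees with the forests that describe bachelors.

Section II contains the scaling and the results. In section III we study the sum over trees. In section IV we count the bachelors, and in section V we identify them. A discussion follows. Two analytic lemmas are proved in the appendix.

\section{Scaling analysis and results}

There are $N$ women and $N+m$ men, with $m\ge0$ fixed, and there is no polygamy. The energy of a state is
\begin{equation}
{\cal H}=\sum_{{\rm couples}\ (i,j)}\ell_{ij}+A\times(\mbox{number of single persons}).
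\end{equation}
Fix $r>-1/2$ and put $q=r+1$. Define
\[
B(x)=\frac{x^r}{\Gamma(r+1)},\qquad R(x)=\frac{x^q}{\Gamma(q+1)}\qquad(x>0),
\]
and $B=R=0$ for $x\le0$. Throughout, the $\ell_{ij}$ are positive and independent, with a common density satisfying
\begin{equation}\label{dens}
p(\ell)=p_0B(\ell)\,(1+O(\ell))\qquad(\ell\downarrow0),\qquad p_0>0 .
\end{equation}
The weighted sums of two gamma distributed wishes in~\cite{N} have this form, with $r=r_a+r_b+1$. We use the rescaled quantities
\[
c_{ij}=(p_0N)^{1/q}\ell_{ij},\qquad a=(p_0N)^{1/q}A .
\]
The ground state is almost surely unique. Let $\NN$ be its number of single women, so that $\NN+m$ men are single.

The replica symmetric equation at zero temperature, without bachelors, is
\begin{equation}\label{RS}
P(x)=\int_{-\infty}^\infty B(x+y)\,e^{-P(y)}\,\dd y .
\end{equation}
By a solution we mean a finite $P$ such that $e^{-P(x)}=\Pr(X>x)$ for a real random variable $X$. Then (\ref{RS}) reads $P(x)=\E R(x+X)$. There is exactly one solution (Lemma~\ref{stab}), and for $r=0$ it is $\ln(1+e^x)$. We write $\Phi=1-e^{-P}$ and $g=P'e^{-P}$ for the distribution function and the density of $X$.

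Extrapolating the formula of~\cite{N} to large $a$ suggests that there are about $Ne^{-P(a)}$ bachelors. Since $P(a)/R(a)\to1$, this is of order one when $a^q$ is of order $\ln N$. The first theorem tells what happens there. The $I_m$ and $K_m$ are modified Bessel functions.

\begin{theorem}\label{count}
If $Ne^{-P(a)}\to\lambda\in(0,\infty)$, then for each $k\ge0$
\begin{equation}\label{law}
\Pr(\NN=k)\to\frac{2\lambda^{2k+m}}{k!\,(k+m)!}\Big[kK_m(2\lambda)+\lambda K_{m+1}(2\lambda)\Big].
\end{equation}
\end{theorem}

Some consequences for equal groups ($m=0$) can be read off.
\begin{itemize}
\item Let $A_*$ be the penalty above which everybody marries, and $a_*$ its rescaled value. The case $k=0$ of (\ref{law}) is $2\lambda K_1(2\lambda)=\int_0^\infty e^{-x-\lambda^2/x}\dd x$. Hence
\begin{equation}
P(a_*)-\ln N\ \Longrightarrow\ \tfrac12(G_1+G_2),
\end{equation}
with $G_1,G_2$ independent standard Gumbel variables. In particular, in probability,
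\[
A_*=(1+o(1))\Big(\frac{\Gamma(r+2)\ln N}{p_0N}\Big)^{1/(r+1)} .
\]
\item For exponential costs of mean one, \cite{LW,NPS} give $\E A_*=(1+\frac12+\dots+\frac1N)/(N+1)$. This agrees with the mean of the limit law, which is Euler's constant.
\item The law (\ref{law}) has mean $2\lambda^2(I_0K_0+I_1K_1)(2\lambda)$. For large $\lambda$ this is asymptotic to the extrapolated value $\lambda$. For small $\lambda$ it is asymptotic to $2\lambda^2\ln(1/\lambda)$. So the extrapolation gives the position of the threshold, but not the number of bachelors there.
\end{itemize}

Next take $m=1$ and require all women to marry. Exactly one man is left over, and we call him the bachelor. Order the men by decreasing value of their cheapest cost $\min_jc_{ij}$, and let $\varrho$ be the position of the bachelor. Thus $\varrho=1$ means that his best option is the worst of all.

\begin{theorem}\label{who}
(i) If $-1/2<r<0$, then $\Pr(\varrho=1)\to1$.

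(ii) If $r=0$, then $\Pr(\varrho=1)\to 4\pi/\sqrt{27}-2=0.418\ldots$

(iii) If $r>0$, then in probability
\[
\ln\varrho=(1+o(1))\,q\,(\ln N)^{r/q}\Big(\frac rq\ln\ln N\Big)^{1/q}.
\]
\end{theorem}

For $r>0$ one may hope for a better measure of individual quality than the cheapest cost. A \emph{test} is any measurable rule, which may depend on $N$, that selects or rejects a man from the unordered list of his own $N$ pair costs. Put
\[
L_N=\frac{q\,(\ln N)^{r/q}}{\Gamma(q+1)^{1/q}}\int_{-\infty}^\infty\Phi(y)\ln\frac1{\Phi(y)}\,\dd y .
\]

\begin{theorem}\label{test}
Let $r>0$ and $0<\delta<1$. A test that selects on average at most $e^{(1-\delta)L_N}$ men selects the bachelor with probability tending to $0$. There is a test that selects on average at most $e^{(1+\delta)L_N}$ men and selects the bachelor with probability tending to $1$.
\end{theorem}

\section{The sum over trees}

\subsection{Notation and basic estimates}

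The symbol $\Lambda$ stands for a power of $\ln N$, and $\eps$ for $N^{-c}$ with some $c>0$. The exponents do not depend on $N$, but may change from one occurrence to the next. Those in a conclusion may depend on those in its hypothesis. We write $x\simeq y$ if $x/y\to1$.

Put $D=(\ln N)^{2+2/q}$. A number is \emph{moderate} if it is $O(D)$, and so is a probability measure supported on such numbers. The penalty $a$ is always as in Theorem~\ref{count}, so $a=o(D)$. By $\|\mu-\tilde\mu\|$ we mean the Wasserstein distance, that is, the $L^1$ distance between distribution functions, or equally between quantile functions.

For a probability measure $\mu$ let
\[
P_\mu(u)=\int R(u+z)\,\mu(\dd z),\qquad M_\mu(y)=e^{-P_\mu(-y)} .
\]
Let $\T\mu$ be the law of a variable $U$ with $\Pr(U>u)=e^{-P_\mu(u)}$. Equation (\ref{RS}) says that the law of $X$ is fixed by $\T$. The tail of $\T^2\mu$ is $e^{-Q_\mu}$, where
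\begin{gather*}
Q_\mu(y)=\E R(U+y)=\int B(u+y)e^{-P_\mu(u)}\dd u,\qquad
Q_\mu'(y)=\E B(U+y)=\int W_\mu(y,z)\,\mu(\dd z),\\
W_\mu(y,z)=\int B(u+y)B(u+z)e^{-P_\mu(u)}\dd u .
\end{gather*}

\begin{lemma}\label{kernel}
The following hold uniformly for moderate measures and arguments.

(a) $W_\mu(y,z)$, $Q_\mu(y)$ and $Q'_\mu(y)$ are at most $\Lambda M_\mu(y)$, and $Q_\mu'(y)\ge M_\mu(y)/\Lambda$. If $a+y\ge1/\ln N$, then also $\E B(\min(U,a)+y)\ge M_\mu(y)/\Lambda$.

(b) There is a power $\Lambda_0$ of $\ln N$ such that $W_\mu(y,z)\ge M_\mu(y)/\Lambda$ whenever $\mu((z,\infty))<1/\Lambda_0$.

(c) Change $\mu,y,z$ by at most $\eps$. On moderate intervals $P_\mu$ then changes by $O(\eps)$ uniformly, while $P_\mu'$ and $B(\cdot+y)$ change by $O(\eps)$ in $L^2$. The quantities $W_\mu(y,z)$ and $Q_\mu'(y)$ change by $O(\eps M_\mu(y))$.
\end{lemma}

The proof in the appendix also shows that integrals containing the factor $B(u+y)e^{-P_\mu(u)}$ may be cut off at a moderate value of $u$. The error is smaller than $M_\mu(y)$ times any power of $1/N$. We do this without further mention.

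Let $h$ be the hazard rate of $c_{ij}$, that is, its density divided by its tail. By (\ref{dens}),
\begin{equation}\label{haz}
Nh(x)=B(x)(1+O(\eps))
\end{equation}
for $x\le2a$. Only these values will enter the formulas for the actual society. For $x>2a$ we redefine $h=B/N$, so that (\ref{haz}) holds everywhere. Let $H(x)=\int_{-\infty}^xh$. For $v\in\mathbb R^N$ and $1\le x,y\le N$ define
\[
P_v(u)=\sum_{j}H(u+v_j),\qquad
w_{xy}=\int h(u+v_x)h(u+v_y)e^{-P_v(u)}\dd u,\qquad
d_x=\sum_{y=1}^Nw_{xy},
\]
and let $\tau(v)$ be the sum of $\prod w_{xy}$ over all spanning trees of $\{1,\dots,N\}$, the product being over edges. If the empirical measure $\mu=\mu_v$ of $v$ is moderate, then (\ref{haz}) and Lemma~\ref{kernel} give
\begin{equation}\label{disc}
N^2w_{xy}=W_\mu(v_x,v_y)+O(\eps M_\mu(v_x)),\qquad Nd_x=Q'_\mu(v_x)(1+O(\eps)).
\end{equation}

\subsection{Normalization and replica symmetry}

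\begin{lemma}\label{tree}
With $v_N=0$, the measure $(N-1)!\,\tau(v)\,\dd v_1\cdots\dd v_{N-1}$ has total mass one. With probability tending to one, $\max_j|v_j|=o(D)$ and $\mu_v$ lies within $N^{-1/2}$ of a moderate $\mu$ with $\|\mu-\T^2\mu\|\le\eps$.
\end{lemma}

\noindent{\it Proof.}
Take an auxiliary $(N-1)\times N$ matrix of independent costs with hazard rate $h$. Consider the transport problem in which each row supplies $1$ and each column demands $1-1/N$. No proper nonempty set of rows and columns is balanced. So the optimum, which is almost surely unique, is supported on a spanning tree with $2N-2$ edges. Each row needs at least two edges, and therefore has exactly two. We may regard the rows as labelled edges of a tree on the columns.

Conversely, each such tree carries a positive feasible flow. Indeed, rooting it at a column matches all other columns to rows, and we can average these $N$ matchings. By duality there is almost surely exactly one labelled tree with numbers $u_i,v_j$, $v_N=0$, such that $c_{ij}=u_i+v_j$ on the tree and $c_{ij}>u_i+v_j$ elsewhere. The map from $(u,v)$ to the costs on the tree has Jacobian one. A row joined to $x$ and $y$ contributes $h(u+v_x)h(u+v_y)e^{-P_v(u)}\dd u$. Integration over the $u_i$ gives the first statement.

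To bound the range we use an expansion argument, as in~\cite{FS}. Call an entry cheap if it is at most $c_*$, where $R(c_*)=\ln^2N$. Except with probability at most $2\sum_{n\ge1}N^{3n}e^{-n(\ln^2N)/4}=o(1)$, any $n\le N/3$ rows have at least $2n$ cheap neighbours, and so do any $n\le N/3$ columns. Root the tree at the largest $v_j$. Every other column $j$ is matched to a row with $u_i\ge-v_j$, and the cheap neighbours $l$ of this row satisfy $v_l\le v_j+c_*$. Hence $\#\{j:v_j\le t\}$ doubles whenever $t$ increases by $c_*$, until it exceeds $N/2$. The same holds for $\#\{j:v_j>t\}$ when $t$ decreases. The range of $v$ is therefore $O(c_*\ln N)=o(D)$.

Now round $v\in[-D,D]^N$ upwards to multiples of $N^{-1/2}$, and let $\mu$ be the rounded empirical measure. There are at most $e^{\Lambda\sqrt N}$ possibilities for $\mu$. Orienting trees towards $N$ shows that $\tau\le\prod_{j<N}d_j$. Moreover $P_\mu(U)$ is a standard exponential variable, so
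\[
\int Q_\mu\,\dd\mu=\E P_\mu(U)=1,\qquad\mbox{whence}\qquad \sum_{j<N}Q_\mu(v_j)\le N(1+\eps).
\]
This cancels the factor $e^{-N}$ in Stirling's formula for $(N-1)!/N^{N-1}$. By (\ref{disc}) and Lemma~\ref{kernel}(c), for some $c\in(0,1/2)$,
\[
(N-1)!\,\tau(v)\le e^{N^{1-c}}\prod_{j<N}Q'_\mu(v_j)e^{-Q_\mu(v_j)} .
\]
For fixed $\mu$ the product is the density of an independent sample from $\T^2\mu$. Suppose that the distribution functions of $\mu$ and $\T^2\mu$ differ by more than $N^{-c/3}$ at a grid point. By the Dvoretzky--Kiefer--Wolfowitz inequality, such a sample rounds to $\mu$ with probability at most $2\exp(-N^{1-2c/3})$. The sum over all these $\mu$ is thus negligible. For the others $\|\mu-\T^2\mu\|\le\eps$, since the tails of $\T^2\mu$ beyond $\pm3D$ contribute less than $1/N$. \hfill$\Box$

\medskip
Let $\mu^s$ be the law of $X+s$. For this measure $P_\mu(u)=P(u+s)$ and $Q_\mu(y)=P(y-s)$. The next lemma is proved in the appendix.

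\begin{lemma}\label{stab}
Equation (\ref{RS}) has a unique solution. Every moderate $\mu$ with $\|\mu-\T^2\mu\|\le\eps$ lies within $\eps$ of the $\mu^s$ with the same mean. Lemma~\ref{kernel} also applies to $\mu^s$ for moderate $s$. Further, $g(x)\le Ce^{-c|x|^q}$, and as $x\to\infty$
\[
P(x)\simeq R(x),\qquad P'(x)\simeq B(x),\qquad \ln\Phi(-x)\simeq-R(x).
\]
The difference $P(x)-R(x)$ is $O(B(x))$ if $r\ge0$, and tends to zero if $r<0$.
\end{lemma}

Put $s(v)=N^{-1}\sum_jv_j-\E X$, and let $I=[s,s+N^{-1/2})$ with $|s|\le a$. Since $\tau$ is translation invariant,
\[
\omega_I(\dd v)=|I|^{-1}(N-1)!\,\tau(v)\,{\bf 1}\{s(v)\in I\}\,\dd v_1\cdots\dd v_N
\]
is a probability measure, under which $s(v)$ is uniform on $I$. By Lemmas \ref{tree} and~\ref{stab} we can fix $c_0\in(0,1/4)$ such that $v\in[-D,D]^N$ and $\|\mu_v-\mu^s\|\le N^{-2c_0}$ with $\omega_I$-probability tending to one. Call $v\in[-D,D]^N$ \emph{typical} if $\|\mu_v-\mu^s\|\le N^{-c_0}$. With probability tending to one, $v$ is then typical and stays so when $\Lambda$ coordinates are moved within $[-D,D]$.

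\subsection{Moving one coordinate}

We need probabilities of order $1/N$, which the empirical measure does not resolve. They are supplied by the ratio
\[
\rho(v)=\frac{(N-1)!\,\tau(v)}{\prod_jg(v_j-s)} .
\]

\begin{lemma}\label{move}
If typical $v$ and $\tilde v$ differ in one coordinate, then $\rho(\tilde v)=\rho(v)(1+O(\eps))$.
\end{lemma}

\noindent{\it Proof.}
Translate so that $s=0$, and let $v_1$ move from $y$ to $\tilde y$. Let $S$ be the Gram matrix in $L^2(\dd u)$ of the functions
\[
\phi_x(u)=h(u+v_x)e^{-P_v(u)/2}/\sqrt{d_x}.
\]
Thus $S_{xy}=w_{xy}/\sqrt{d_xd_y}$, with eigenvalues $1=\xi_1\ge\xi_2\ge\dots\ge0$. The matrix-tree theorem gives
\begin{equation}\label{mt}
\tau=\Delta\,\frac{\prod_xd_x}{\sum_xd_x},\qquad \Delta=\prod_{i\ge2}(1-\xi_i).
\end{equation}
By Lemma~\ref{kernel}(b) there are $N/\Lambda$ indices $j$ such that $w_{xj}/d_x\ge1/(N\Lambda)$ for all $x$. Doeblin's bound gives $1-\xi_2\ge1/\Lambda$. The sum of the displacements of the ordered eigenvalues of a symmetric matrix is at most the trace norm of the perturbation (Lidskii's inequality). Consequently,
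\begin{equation}\label{trace}
\mbox{a symmetric perturbation of $S$ of trace norm $\eps$ multiplies $\Delta$ by $1+O(\eps)$.}
\end{equation}
By Lemma~\ref{kernel}(a), $\|\phi_x\|_2^2\le\Lambda/N$. So by the Cauchy--Schwarz inequality for Hilbert--Schmidt norms, (\ref{trace}) applies whenever $\sum_x\|\tilde\phi_x-\phi_x\|_2^2\le\eps$. Here the term $x=1$ is at most $\Lambda/N$, and every other term is at most $\eps/N$. Thus $\Delta$ changes by a factor $1+O(\eps)$. So does $\sum_xd_x=\E P'(X)+O(\eps)$.

It remains to treat $\prod_xd_x$. The factor $d_1$ is multiplied by $(1+O(\eps))P'(\tilde y)/P'(y)$. Put $\theta(u)=R(u+\tilde y)-R(u+y)$. For $x\ne1$, expansion of $d_x=\int h(u+v_x)P_v'e^{-P_v}\dd u$, with Lemma~\ref{kernel}(c) and Cauchy--Schwarz, gives
\[
N\ln\frac{\tilde d_x}{d_x}=\frac1{P'(v_x)}\int B(u+v_x)\,[\theta'-\theta P'](u)\,e^{-P(u)}\dd u+O(\eps).
\]
The right side is bounded by $\Lambda$, and changes by $O(\eps)$ when $v_x$ changes by $\eps$. We may therefore replace its average over $x$ by an integral against $g$. By (\ref{RS}), $\int B(u+z)g(z)\,\dd z/P'(z)=P(u)$. Up to $O(\eps)$ we obtain
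\[
\sum_{x\ne1}\ln\frac{\tilde d_x}{d_x}=\int[\theta'-\theta P']\,Pe^{-P}\dd u=-\int\theta'e^{-P}\dd u=P(y)-P(\tilde y).
\]
The middle step is an integration by parts, using $PP'e^{-P}=-[(1+P)e^{-P}]'$. Altogether $\tau$ is multiplied by $(1+O(\eps))g(\tilde y)/g(y)$. \hfill$\Box$

\medskip
The same proof applies if only $v$ is typical and $\tilde v_1\in[-D,D]$. Such a move changes $s(v)$ by at most $2D/N=o(|I|)$. Integrating first over $v_1$, we conclude that for every $\varphi\ge0$ and large $N$
\begin{equation}\label{marg}
\int_{v\ {\rm typical}}\varphi(v_1)\,\omega_I(\dd v)\le2\int\varphi(y)g(y-s)\,\dd y .
\end{equation}

\section{The last bachelors}

\subsection{The sum over forests}

We return to the actual society. A \emph{certificate} consists of a state and numbers $u_i$ for the men and $v_j$ for the women, with the following properties.
\begin{itemize}
\item Single persons have the value $a$. Married women have $v_x<a$. Each couple satisfies $c_{ix}=u_i+v_x$.
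\item The husband $i$ of $x$ either has $u_i=a$, or has $u_i<a$ and $c_{iy}=u_i+v_y$ for one other woman $y$. In the second case draw an arrow $x\to y$. The arrows form no cycle.
\item All other pairs satisfy $c_{ij}>u_i+v_j$.
\end{itemize}
Every state has rescaled energy at least $\sum u_i+\sum v_j$, with equality for the certified one. So the certified state is the ground state. Almost surely there is at most one certificate. Indeed, if $\tilde v$ belongs to a second one, induction from the roots of the first forest gives $\tilde v_x\ge v_x$ for all $x$. By symmetry $\tilde v=v$, and this determines $u$ and the arrows.

Fix a set $J$ of $k$ single women, so that $v_j=a$ on $J$. A single man has weight $e^{-P_v(a)}$. The two kinds of husband have weights
\[
o_x=h(a+v_x)e^{-P_v(a)},\qquad w^a_{xy}=\int_{-\infty}^ah(u+v_x)h(u+v_y)e^{-P_v(u)}\dd u .
\]
Only values of $h$ on $(0,2a]$ occur. The Jacobian is again one, as is seen by proceeding outwards from the roots. The probability of a certificate with $k$ single women is thus the integral over $v_x<a$ of
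\begin{equation}\label{exact}
\binom Nk\binom{N+m}{k+m}(N-k)!\;e^{-(k+m)P_v(a)}\,\F(v)\prod_{x\notin J}\dd v_x .
\end{equation}
Here $\F$ is the sum over forests of the product of the husbands' weights. By the matrix-tree theorem,
\[
\F=\det\big(d^a_x\delta_{xy}-w^a_{xy}\big)_{x,y\notin J},\qquad d_x^a=o_x+\sum_{y=1}^Nw^a_{xy}.
\]
We shall bound from below the contribution of certain $v$ to (\ref{exact}), and find that these bounds add up to one.

\subsection{From trees to forests}

Take $I=[s,s+N^{-1/2})$ with $s=\sigma/B(a)$. All estimates below are uniform for bounded $\sigma$. Since $aB(a)\to\infty$ we have $s=o(a)$, and Lemma~\ref{stab} gives
\[
Ne^{-P(a-s)}\simeq\lambda_+:=\lambda e^{\sigma},\qquad Ne^{-P(a+s)}\simeq\lambda_-:=\lambda e^{-\sigma}.
\]
With $U=X-s$ and $\eta=1/\ln N$, define
\[
Q(y)=P(y-s),\qquad Q_a(y)=\E R(\min(U,a)+y),\qquad \chi=\frac{Q_a'}{Q'},\qquad \psi(y)=\frac{e^{P(s-y)}}N .
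\]
On $[-a+\eta,a)$ both terms of
\begin{equation}\label{diff}
Q_a'(y)-Q'(y)=B(a+y)e^{-P(a+s)}-\int_a^\infty B(u+y)P'(u+s)e^{-P(u+s)}\dd u
\end{equation}
are $O(\Lambda/N)$. Together with Lemma~\ref{kernel}(a) this gives, on that interval,
\begin{equation}\label{chi}
|\chi-1|\le\Lambda\psi,\qquad 1/\Lambda\le\chi\le\Lambda,\qquad \psi(y)g(y-s)\le\Lambda/N .
\end{equation}

Call $v$ \emph{regular} if it is typical, $s(v)\in I$, $v_j=a$ on $J$, $v_x\in[-a+\eta,a)$ off $J$, and $\sum_{x\notin J}\psi(v_x)\le\Lambda_1$. Here $\Lambda_1$ is a fixed, sufficiently large power of $\ln N$.

\begin{lemma}\label{forest}
Uniformly for regular $v$,
\[
\F(v)\simeq\tau(v)\,\Big(\frac N{B(a)}\Big)^{k-1}(k+\lambda_-)\prod_{x\notin J}\chi(v_x).
\]
\end{lemma}

\noindent{\it Proof.}
The difference $N(d_x^a-d_x)$ is (\ref{diff}) at $y=v_x$, with $Nh$ in place of $B$ and $P_v$ in place of $P(\cdot+s)$. By Lemma~\ref{kernel}(c) these replacements cost $O(\eps/N)$. Hence $d_x^a/d_x=\chi(v_x)+O(\eps\psi(v_x))$, and
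\begin{equation}\label{prod}
\prod_{x\notin J}d_x^a\simeq\prod_{x\notin J}d_x\chi(v_x),\qquad \sum_{x\notin J}d_x^a\simeq\sum_xd_x .
\end{equation}

Write $\F=\det(1-S^a)\prod_{x\notin J}d_x^a$. Here $S^a$ is the Gram matrix of $\phi^a_x=(d_x/d_x^a)^{1/2}\phi_x{\bf 1}\{u<a\}$ for $x\notin J$, and $\phi^a_j=0$ for $j\in J$. All but $\Lambda\sqrt N$ indices satisfy $x\notin J$ and $\psi(v_x)\le N^{-1/2}$. For these $\|\phi_x^a-\phi_x\|_2^2\le\eps/N$, and for the others it is at most $\Lambda/N$. By (\ref{trace}), the eigenvalues $\xi_i^a$ of $S^a$ satisfy $\prod_{i\ge2}(1-\xi^a_i)\simeq\Delta$, and also $1-\xi_2^a\ge1/\Lambda$.

For the top eigenvalue, use the unit vector $e$ proportional to $\sqrt{d_x^a}$ off $J$ and zero on $J$. Expansion in eigenvectors gives
\[
0\le\langle e,(1-S^a)e\rangle-(1-\xi_1^a)\le\frac{\|(1-S^a)e\|^2}{1-\xi_2^a}.
\]
Put $\kappa_x=o_x+\sum_{j\in J}w^a_{xj}$. With sums over $x\notin J$,
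\[
\langle e,(1-S^a)e\rangle=\frac{\sum\kappa_x}{\sum d^a_x},\qquad
\|(1-S^a)e\|^2=\frac{\sum\kappa_x^2/d_x^a}{\sum d_x^a}.
\]
We have $\kappa_x\le\Lambda/N^2$ and $\kappa_x/d_x^a\le\Lambda\psi(v_x)$, so the second expression is $O(\Lambda/N^2)$. Further, $\sum o_x\simeq B(a)\lambda_-/N$. For $j\in J$ we have $\sum_xw^a_{xj}=d_j-O(\Lambda/N^2)$ and $d_j\simeq B(a)/N$. Therefore
\begin{equation}\label{Fform}
\F\simeq\Delta\,\frac{\sum\kappa_x}{\sum d_x^a}\prod_{x\notin J}d_x^a,\qquad \sum\kappa_x\simeq\frac{B(a)}N(k+\lambda_-).
\end{equation}
Now compare with (\ref{mt}), using (\ref{prod}). \hfill$\Box$

\subsection{Proof of Theorem \ref{count}}

Let $g_a(y)=\chi(y)g(y-s)=Q_a'(y)e^{-Q(y)}$ on $[-a+\eta,a)$, and $g_a=0$ elsewhere. For regular $v$ we have $e^{-P_v(a)}\simeq\lambda_-/N$. Also $g(a-s)\simeq B(a)\lambda_+/N$. By Lemma~\ref{forest} the density (\ref{exact}) is asymptotic to
\begin{equation}\label{asy}
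\frac{\lambda_+^k\lambda_-^{k+m}}{k!\,(k+m)!}\,(k+\lambda_-)\,B(a)\;\rho(v)\prod_{x\notin J}g_a(v_x).
\end{equation}

We first compute $Z=\int g_a$. The range $y<-a+\eta$ would contribute at most $Q_a(-a+\eta)\le R(\eta)\Pr(U>a-\eta)=o(1/N)$. Put
\[
V(y)=Q(y)-Q_a(y)=\int_a^\infty B(u+y)e^{-P(u+s)}\dd u\le\Lambda(1+|y|)^q/N .
\]
An integration by parts gives
\[
Z=1-e^{-Q(a)}(1+V(a))-\int_{-\infty}^aV(y)g(y-s)\,\dd y+o(1/N).
\]
Extending the last integral to the whole line costs $O(\Lambda/N^2)$. It then equals $\int_a^\infty g(u+s)\,\dd u=e^{-P(a+s)}$. Hence
\begin{equation}\label{Z}
Z^{N-k}\simeq e^{-\lambda_+-\lambda_-}.
\end{equation}

Next we integrate $\rho$. By (\ref{chi}) and Lemma~\ref{kernel}(a), the densities $g(\cdot-s)$ and $g_a/Z$ are within $\Lambda/N$ in total variation. Choose a transition kernel that carries the first to the second and, started from the first, moves a point with probability at most $\Lambda/N$. Given $v$, form $\tilde v$ by applying this kernel independently to each $v_x$ with $x\notin J$, and setting $\tilde v_j=a$ on $J$.

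Let $v$ have law $\omega_I$. By (\ref{marg}) and (\ref{chi}), on the typical set both the number of moved coordinates and $\sum_{x\notin J}\psi(\tilde v_x)$ have mean at most $\Lambda$. Apply Markov's inequality, and then Lemma~\ref{move} once for each move. It follows that, on an event $\mathcal E$ of probability tending to one, $\tilde v$ is regular and $\rho(\tilde v)\simeq\rho(v)$. Here we used that $s(v)$ is uniform on $I$ and moves by only $\Lambda/N$.

Let $\E_0$ denote expectation when instead the $v_j$ are independent with density $g(\cdot-s)$. Then the $\tilde v_x$, $x\notin J$, are independent with density $g_a/Z$, so
\[
\int_{\rm regular}\rho(v)\prod_{x\notin J}\frac{g_a(v_x)}Z\,\dd v_x\ \ge\ \E_0[\rho(\tilde v);\mathcal E]\ \simeq\ \E_0[\rho(v);\mathcal E]\ \simeq\ |I| .
\]
Insert this and (\ref{Z}) into (\ref{asy}), and sum over adjacent intervals $I$, for which $\dd\sigma=B(a)|I|$. The probability of a regular certificate with $k$ single women and with $\sigma$ in a given bounded interval is then at least, up to $o(1)$, the integral over that interval of
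\begin{equation}\label{joint}
\frac{\lambda^{2k+m}}{k!\,(k+m)!}\,e^{-m\sigma}\,(k+\lambda e^{-\sigma})\,e^{-2\lambda\cosh\sigma}\,\dd\sigma .
\end{equation}
The integral of (\ref{joint}) over the whole line is the right side of (\ref{law}). Its sum over $k$ is
\[
2\lambda\,[I_{m+1}K_m+I_mK_{m+1}](2\lambda)=1,
\]
by the Wronskian identity. Since the events are disjoint, all our lower bounds are asymptotic equalities. This proves Theorem~\ref{count}. It also shows that, up to an arbitrarily small probability, a regular certificate with bounded $\sigma$ exists, and that $(\NN,\sigma)$ has the limit law (\ref{joint}). \hfill$\Box$

\section{Who remains single}

Take $m=1$ and define $a$ by $Ne^{-P(a)}=\lambda$. We let $N\to\infty$ and afterwards $\lambda\to0$. When $\NN=0$, the one single man is the bachelor of Theorems \ref{who} and~\ref{test}. By (\ref{joint}), on this event $\gamma:=\lambda_-$ has the limiting density $\gamma e^{-\gamma-\lambda^2/\gamma}$. As $\lambda\to0$ this tends to the probability density $\gamma e^{-\gamma}$. So we may condition on a regular $v$ with $k=0$, and with $\gamma$ in a compact subset of $(0,\infty)$.

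Given $v$, the costs of the bachelor are independent of those of the other men. They are also independent of each other, the $j$th being conditioned to exceed $a+v_j$. His cheapest cost $b$ therefore satisfies, for $0\le x\le2a$,
\begin{equation}\label{Psi}
\Pr(b>x\mid v)=e^{-\Psi(x)+O(\eps)},\qquad
\Psi(x)=\E\big[R(x)-R(a+s+X)\big]_+=\int_0^xB(y)\Phi(y-a-s)\,\dd y .
\end{equation}
Put $t(x)=N\Pr(c_{11}>x)^N$, so that $t(x)\simeq Ne^{-R(x)}$ for $x\le2a$. Without conditioning, the values of $t$ at the cheapest costs of the $N+1$ men are independent and uniform on $(0,N)$. Let $t_1<t_2<\cdots$ be these values in order. Then $t(b)=t_\varrho$.

\subsection{The cases $r\ne0$}

Let $r<0$ and $x=a+z/B(a)$ with $z$ fixed. Now $B(a)\to0$, and $R$ is subadditive. Dominated convergence gives $\Psi(x)=(z-\sigma)_++o(1)$, while Lemma~\ref{stab} gives $t(x)\to\lambda e^{-z}$. So, given $\gamma$, the variable $t(b)$ is asymptotically uniform on $(0,\gamma)$. Averaging with the density $\gamma e^{-\gamma}$ shows that $t(b)$ tends in law to a standard exponential variable.

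But $t_1\le t(b)$, and $t_1$ has the same limit law. Hence $t(b)-t_1\to0$ in probability. Since $t_2-t_1$ also tends in law to a standard exponential, $\Pr(\varrho=1)\to1$. This is Theorem~\ref{who}(i).

Let $r>0$. Now $B(a)\to\infty$ and $s\to0$. Define $z_*$ by $R(z_*)=\ln B(a)$, so that $1\ll z_*\ll a$. For fixed $\theta>0$ and $z=\theta z_*$,
\[
B(a-z-1)\,\Phi(-z-1-s)\le\Psi(a-z)\le B(a)\int_{z+s}^\infty\Phi(-y)\,\dd y .
\]
By Lemma~\ref{stab} both bounds are $B(a)^{1-\theta^q+o(1)}$. Thus (\ref{Psi}) gives $(a-b)/z_*\to1$ in probability.

The number of men whose cheapest cost exceeds $a-\theta z_*$ is binomial. The logarithm of its mean is $P(a)-R(a-\theta z_*)+O(1)\simeq\theta z_*B(a)$, which diverges. Taking $\theta$ on either side of $1$, we find in probability
\[
\ln\varrho\simeq z_*B(a)=q\,R(a)^{r/q}R(z_*)^{1/q}.
\]
Finally $R(a)\simeq\ln N$ and $R(z_*)\simeq(r/q)\ln\ln N$. This is Theorem~\ref{who}(iii).

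\subsection{The special case $r=0$}

Here $P(x)=\ln(1+e^x)$. Fix $t>0$, put $x_0=\ln(N/t)$, and call a man \emph{isolated} if all his costs exceed $x_0$. For $u\le a$ let
\[
P_v^+(u)=\sum_jH(\max(u+v_j,x_0))=\ln(e^{x_0}+e^{u+s})+O(\eps).
\]
Then $Ne^{-P_v^+(a)}\simeq t\gamma/(t+\gamma)$. Given $v$, the bachelor is isolated with probability
\begin{equation}\label{iso}
e^{P_v(a)-P_v^+(a)}\simeq\frac t{t+\gamma}.
\end{equation}

We also need the conditional probability that no husband is isolated. The parts $w^+_{xy}$ and $o_x^+$ of the weights that come from an isolated husband are obtained from $w_{xy}^a$ and $o_x$ by replacing $P_v$ with $P_v^+$, and $h$ with $h\,{\bf 1}_{(x_0,\infty)}$. The probability sought is $\F^-/\F$, where $\F^-$ is the forest sum with weights $w^a-w^+$ and $o-o^+$. As $h\simeq1/N$ on $(0,2a]$, the quantity $d_x^a$ is reduced by
\[
o_x^++\sum_yw_{xy}^+\simeq\frac1Ne^{-P_v^+(x_0-v_x)}\simeq\frac t{N^2}P'(v_x-s)\simeq\frac tN\,d_x^a
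\]
if $v_x>x_0-a$, and is unchanged otherwise. The fraction of indices with $v_x>x_0-a$ is asymptotic to $t/(t+\gamma)$. So $\prod d^a_x$ is multiplied by $e^{-t^2/(t+\gamma)}+o(1)$, and $\sum o_x\simeq\gamma/N$ is multiplied by $1-t^2/(t+\gamma)^2+o(1)$.

The matrix $w^+_{xy}/\sqrt{d_x^ad_y^a}$ is a Gram matrix of trace $O(\Lambda/N)$. Hence $S^a$ changes by at most $\eps$ in trace norm, and the derivation of the first formula in (\ref{Fform}) applies to $\F^-$ as well. It gives
\[
\frac{\F^-}{\F}\simeq\Big(1-\frac{t^2}{(t+\gamma)^2}\Big)e^{-t^2/(t+\gamma)},
\]
uniformly for $t$ in compact subsets of $(0,\infty)$. We integrate this against the law (\ref{iso}) of $t(b)$, and against $\gamma e^{-\gamma}\dd\gamma$. With $t=\gamma z$ the result is
\[
\lim\Pr(\varrho=1)=\int_0^\infty\frac{(1+2z)\,\dd z}{(1+z)^2(1+z+z^2)^2}
=1-2\int_0^\infty\frac{\dd z}{(1+z)^3(1+z+z^2)} .
\]
The last integrand equals $(1+z)^{-3}+(1+z)^{-2}-(1+z+z^2)^{-1}$, whose integral is $3/2-2\pi/\sqrt{27}$. This proves Theorem~\ref{who}(ii). \hfill$\Box$

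\subsection{Arbitrary tests}

Let $r>0$, and let $f$ be the density of $c_{ij}$. Put $\Phi_s(x)=\Phi(x-a-s)$ for $x\le2a$, and $\Phi_s(x)=1$ for $x>2a$. Let $\pi$ be the law of the unordered list of an ordinary man. Let $\pi_s$ be the law of an unordered list of $N$ independent costs with density proportional to $f\Phi_s$.

Given $v$, the law of the bachelor's list is within $o(1)$ of $\pi_s$ in total variation. Indeed, under both laws each cost falls below $2a$ with probability at most $\Lambda/N$. The two intensities on $(0,2a)$ are within $\eps$ of $B\Phi_s$ in $L^1$, because $v$ is typical. By Poisson approximation the parts of the lists below $2a$ can be coupled to agree with probability tending to one. Given these parts, the remaining costs have the same law.

By (\ref{RS}), $\int f\Phi_s=1-(P(a+s)+o(1))/N$. Therefore
\[
\frac{\dd\pi_s}{\dd\pi}\simeq\frac N\gamma\,e^{-Y_s},\qquad Y_s=\sum_j\ln\frac1{\Phi_s(c_j)} .
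\]
Recall that $s\to0$, and that $B\le2^rB(a)$ on $(0,2a)$. Lemma~\ref{stab} and dominated convergence show that under $\pi_s$ both $Y_s$ and $Y_0$ have mean asymptotic to
\[
B(a)\int\Phi\ln(1/\Phi)\,\dd y\simeq L_N,
\]
and variance $O(L_N)$. So both equal $(1+o(1))L_N$ in probability. For a test that selects the set of lists $\mathcal S$, it follows that
\[
\pi_s(\mathcal S)\le o(1)+\frac2\gamma\,e^{-(1-\delta/2)L_N}\,N\pi(\mathcal S).
\]
The mean number of selected men is $(N+1)\pi(\mathcal S)$, so this proves the lower bound of Theorem~\ref{test}.

Conversely, take $\mathcal S=\{Y_0\le(1+\delta/2)L_N\}$. Then $\pi_s(\mathcal S)\to1$. The formula for $\dd\pi_0/\dd\pi$ gives $N\pi(\mathcal S)\le2\lambda e^{(1+\delta/2)L_N}$. Letting $\lambda\to0$ slowly with $N$ completes the proof. \hfill$\Box$

\section{Discussion}

We have followed the bachelors of the marriage problem down to the last one, for independent costs with exponent $r>-1/2$. The scale $N^{-1/(r+1)}$ of~\cite{N} governs the fraction of bachelors. In equal groups, a penalty larger by a factor of order $(\ln N)^{1/(r+1)}$ is necessary and sufficient to remove them all. The replica symmetric function $P$ remains accurate at probabilities of order $1/N$, and all dependence of the limit law on the costs is absorbed in $\lambda=Ne^{-P(a)}$.

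The change at $r=0$ has a simple interpretation. The cheapest costs of the most isolated men are spaced by about $1/B(a)$, which is of order $(\ln N)^{-r/(r+1)}$. The rest of society shifts the value of each option by an amount of order one. For $r<0$ the spacing is the larger of the two, and individual qualities decide. For $r>0$ it is the smaller. A man's own costs can then place him on a short list of $e^{(1+o(1))L_N}$ candidates, but by Theorem~\ref{test} they cannot do more. Since $r=r_a+r_b+1$, giving weight to the wishes of both sexes takes a society with uniform wishes from the borderline $r=0$ into this regime.

The condition $r>-1/2$ makes $B$ locally square integrable, which our estimates need. We have not treated $-1<r\le-1/2$, polygamy, or positive temperature.

\appendix*
\section{The replica symmetric equation}

\noindent{\it Proof of Lemma \ref{kernel}.}
Let the supports and arguments lie in $[-D_1,D_1]$, where $D_1\ge D$ is moderate. Then $R(u-D_1)\le P_\mu(u)\le R(u+D_1)$. For $u\ge6D_1$ it follows that $P_\mu(u)-P_\mu(-y)\ge cu^q$. Since $D^q\ge\ln^2N$, this justifies the cutoff.

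On moderate intervals $R$ is H\"older continuous with constant $\Lambda$. Because $2r>-1$, the function $B$ has $L^2$ norm at most $\Lambda$ there, and $y\mapsto B(\cdot+y)$ is H\"older continuous in $L^2$ with constant $\Lambda$. Averaging over an optimal coupling of two measures gives the statements in (c) about $P_\mu$ and $P_\mu'$. Wherever $B(u+y)\ne0$ we have $e^{-P_\mu(u)}\le M_\mu(y)$. Cauchy--Schwarz now gives the upper bounds in (a) and the rest of (c).

Choose $\eta_0=1/\Lambda$ such that $P_\mu(u+2\eta_0)\le P_\mu(u)+1$ for $|u|\le6D_1$. The event $U>-y$ has probability $M_\mu(y)$. Given this event, $U+y\in[\eta_0,7D_1]$ with probability at least $e^{-1}-o(1)$. On any interval $[1/\Lambda,7D_1]$ we have $B\ge1/\Lambda$. This gives both lower bounds in (a).

For (b), define $u_0$ by $P_\mu(u_0)=1$. Then $|u_0|\le2D_1$ and $\mu((-u_0,\infty))\ge1/\Lambda_0$, for any $\Lambda_0\ge R(3D_1)$. So the hypothesis implies $z>-u_0$. Put $u_1=\max(u_0,-y)$. For $u\in[u_1+\eta_0,u_1+2\eta_0]$, both $B(u+y)$ and $B(u+z)$ are at least $1/\Lambda$, and $P_\mu(u)\le P_\mu(-y)+2$. Integrate over this interval. \hfill$\Box$

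\medskip
\noindent{\it Proof of Lemma \ref{stab}.}
Call a moderate $\mu$ an approximate solution if $\|\mu-\T^2\mu\|\le\eps$. We first show that two approximate solutions $\mu_0,\mu_1$ with the same mean are within $\eps$ of each other.

Let $x_0,x_1$ be their quantile functions on $(0,1)$. Put $\zeta=x_1-x_0$, and let $\mu_\theta$ have quantile function $x_\theta=x_0+\theta\zeta$, for $0\le\theta\le1$. The quantile function $z_\theta$ of $\T^2\mu_\theta$ solves $Q_{\mu_\theta}(z_\theta(t))=-\ln(1-t)$. It is moderate for $t\in\Omega=[1/N,1-1/N]$, by the bounds on $P_\mu$ above. Differentiation gives
\[
\partial_\theta z_\theta(t)=\int_0^1\frac{W_{\mu_\theta}(z_\theta(t),x_\theta(t'))}{Q'_{\mu_\theta}(z_\theta(t))}\,\zeta(t')\,\dd t' .
\]
Integrating over $\theta$, we get $z_1-z_0=\mathcal K\zeta$ on $\Omega$, where $\mathcal K(t,\cdot)$ is a probability density. By Lemma~\ref{kernel} this density is at most $\Lambda$ everywhere, and at least $1/\Lambda$ on $(1-1/\Lambda_0,1)$.

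Let $\tilde\zeta=z_1-z_0$ on $\Omega$, and $\tilde\zeta=\tilde\zeta(1/2)$ outside $\Omega$. By hypothesis $\int|\zeta-\tilde\zeta|\le\eps$, so $\tilde\zeta=\mathcal K\tilde\zeta+O(\eps)$ on $\Omega$. The lower bound on $\mathcal K$ gives
\[
{\rm osc}\,\tilde\zeta\le(1-1/\Lambda)\,{\rm osc}\,\tilde\zeta+\eps ,
\]
where osc is the supremum minus the infimum. Hence ${\rm osc}\,\tilde\zeta\le\eps$. Since $\int\zeta=0$, we obtain $\|\mu_0-\mu_1\|=\int|\zeta|\le\eps$.

Lemma~\ref{tree} supplies an approximate solution $\mu_N$ for every large $N$, and we translate it to have mean zero. By the above, $\|\mu_N-\mu_{2N}\|\le N^{-c}$. Along powers of two these measures therefore converge to a limit $\mu_\infty$. Each of their moments stays bounded, since its successive increments are at most $\Lambda N^{-c}$. The upper tails of $\T\mu_N$ are uniformly bounded by $Ce^{-cx^q}$. We can thus pass to the limit in $P_\mu$ and $Q_\mu$, and find $\T^2\mu_\infty=\mu_\infty$.

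For any fixed point $\mu$ of $\T^2$, the functions $P_\mu$ and $Q_\mu$ grow at least like $cx^q$. So $\mu$ and $\T\mu$ have upper tails at most $Ce^{-cx^q}$. The formula for $Q_\mu(-x)$ gives the same bound for the lower tail of $\mu$. Truncating $\mu$ to $[-D,D]$ then causes errors smaller than any power of $1/N$ in $P_\mu$, in $Q_\mu$, and in $P_\mu'$ measured in $L^2$, on moderate intervals. So the proof of Lemma~\ref{kernel} applies to $\mu$, and its truncation is an approximate solution for every large $N$.

It follows that the fixed points of $\T^2$ are exactly the translates of $\mu_\infty$, and that every approximate solution is within $\eps$ of the translate with the same mean. In particular $\T\mu_\infty$ is such a translate. Since $\T$ reverses translations, exactly one translate is fixed by $\T$. This is the unique solution of (\ref{RS}).

The bound on $g$ follows from $P'(y)=\int W_\mu(y,z)\mu(\dd z)$ and Cauchy--Schwarz. The statements about $P(x)=\E R(x+X)$ and $P'(x)=\E B(x+X)$ follow from this bound by dominated convergence, the range $|X|>x/2$ being negligible. Finally $\Phi(-x)\simeq P(-x)=\int_0^\infty B(y)e^{-P(x+y)}\dd y$, and the logarithm of this integral is asymptotic to $-R(x)$. \hfill$\Box$

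\end{document}
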